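# Learning Enabled Optimization with Signed Weights: Optimal Bias Tolerance and the Price of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies convex stochastic programs whose objective is conditioned on an observed predictor and is estimated by non-parametric weights. The convergence theorem of Diao and Sen for Robust LEON needs non-negative weights, which excludes the estimators that exploit high-order smoothness. We remove this requirement. With $n$ decision variables, $T$ mini-batches and bias $\delta$, a polynomial-time first-order method attains an expected optimality gap of $\tilde O(T^{-1/2}+n\delta)$. For small $\delta$, both terms are optimal up to logarithms among methods with polynomially many oracle calls. We then consider $d$ predictors and smoothness of order $p>2$. When $d\ge 2p$ and $n$ is at most a small power of $1/\epsilon$, such methods need $\tilde\Theta(n^{d/p-1}\epsilon^{-2-d/p})$ observations to reach a gap of $\epsilon$. With unlimited oracle calls, the number is $\Theta(\epsilon^{-2-d/p})$.

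**Keywords:** mini-batch first-order method, signed weights, local polynomial estimation, approximately convex optimization, oracle complexity

## 1 Introduction

Stochastic programs with covariates, in the formulation of Bertsimas and Kallus [2], read

$$c^*(z)=\min_{x\in X}\ f(x,z),\qquad f(x,z)=\mathbb E[F(x,W)\mid Z=z]. \tag{1}$$

Here $X\subset\mathbb R^n$ and $F(\cdot,w)$ are convex, $Z\in\mathbb R^d$ is the predictor, and $W$ is the response. The conditional distribution is unknown. From a batch of $N$ pairs, one estimates the objective and its subgradient by

$$\hat f_N(x,z)=\sum_{i=1}^N v_iF(x,W_i),\qquad \hat G_N(x,z)=\sum_{i=1}^N v_iG(x,W_i), \tag{2}$$

where $G(x,w)\in\partial_xF(x,w)$ and the weights $v_i$ depend on the predictors.

Diao and Sen [6] use (2) in an averaged subgradient method, Robust LEON (learning enabled optimization with non-parametric estimation). Their main theorem states that the expected optimality gap vanishes if the weights are non-negative and the bias decreases to zero uniformly on $X$. Their proof gives a gap of order $T^{-1/2}+\delta$ over a window of $T$ batches, where $\delta=\sup_x|\mathbb E\hat f_N(x,z)-f(x,z)|$. Finite-sample bounds for non-negative kernel weights appear in Wang, Hanasusanto and Ho [17].

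The sign restriction has a statistical cost. If $f(x,\cdot)$ is smooth of order $p$, then one value $f(x,z)$ can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2-d/p})$ observations (Stone [16]). For $p>2$, the estimators that do so use negative weights. Hong, Huang and Li [10] show that non-negative weights limit the benefit of smoothness, while signed weights can make (2) non-convex. They call this the convexity–efficiency dilemma. Signed weights have been used successfully for linear costs [12] and under differentiability assumptions in the decision variable [3]. For general convex costs, the subgradient method can fail however small the bias is.

**Example 1.** *Let $X=[-1,1]$, $f(x,z)=x$ and $\psi(x)=\operatorname{sign}(x)(|x|-\delta)_+$. The costs $\psi+|\psi|$ and $\psi+2|\psi|$ are convex and Lipschitz. With weights $2$ and $-1$ they give the estimate $\psi$, whose bias is at most $\delta$. A subgradient method started at $0$ never moves, so its gap is $1$ for every $\delta>0$.*

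The example raises two questions. Can an efficient method converge under signed weights? If so, how many observations does efficiency cost?

Theorem 1 answers the first question with a method that we call Signed LEON. The closest earlier guarantee that we know of is the simulated annealing method of Belloni, Liang, Narayanan and Rakhlin [1]. It uses only function values and tolerates a uniform error of $\epsilon/n$. Reducing the sampling error to that level takes $\tilde O(n^3\epsilon^{-2})$ batches in their analysis. Signed LEON tolerates the same bias, up to logarithms, with $\tilde O(\epsilon^{-2})$ batches.

The table summarizes our answer to the second question for $p>2$. Sample sizes are in units of $\epsilon^{-2-d/p}$, and logarithms are omitted. The last three rows assume $n\le\epsilon^{-\kappa}$, where $\kappa=\min\{1/(6p),(p-2)/4\}$.

| Method or bound | Sample size |
|---|---|
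| Annealing [1] applied to local polynomial estimates | $n^{3+d/p}$ |
| Signed LEON, every $n$ (Corollary 1) | $n^{d/p}$ |
| Multilevel Signed LEON (Theorem 2) | $\max\{n^{d/(2p)},n^{d/p-1}\}$ |
| Lower bound for polynomially many calls (Theorem 3) | $\max\{1,n^{d/p-1}\}$ |
| Optimal size with unlimited calls (Theorems 2 and 3) | $1$ |

Several ingredients have precedents. Gaussian sampling with an adapted covariance is used by Lee and Valiant [14] and by Fokkema et al. [7]. Concentration of a non-negative Bregman remainder is an idea of Carmon, Livni and Yehudayoff [4]. Section 5 borrows the multilevel principle of Giles [8] and a determinant argument in the manner of Khachiyan [13]. Li and Risteski [15] determined the error that noise-free value oracles can tolerate. Our lower bound adapts their device of hiding a linear function on a slab. Here, in addition, every sampled cost must be convex, its subgradients are revealed, and the data carry information about the hidden direction.

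Section 2 gives the assumptions and the update rule, and Section 3 proves the main theorem. Sections 4 and 5 apply it to local polynomial and multilevel estimates. Section 6 contains the lower bounds.

## 2 Mathematical Setting for Signed LEON

We write $\mathbb B$ for the closed unit ball, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Fix $z$ and a regular conditional distribution of $W$ given $Z$. We use the following assumptions.

**(B1)** (Sampling) The pairs $(Z_i,W_i)$ are independent and identically distributed.

**(B2)** (Feasible region) $X$ is compact and convex, has a separation oracle, and satisfies $r\mathbb B\subset X\subset\mathbb B$ for a known $r>0$.

**(B3)** (Costs) $F(\cdot,w)$ is convex on $X$, $F(0,w)=0$, and $G$ is a measurable subgradient with $\|G\|\le1$.

**(B4)** (Predictors) $Z$ has a density that is at least $c_Z>0$ on $z+\mathbb B$.

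**(B5)** (Smoothness of order $p>0$) For each $x\in X$ there is a polynomial $P_x$ of degree less than $p$ such that $|f(x,z')-P_x(z')|\le L\|z'-z\|^p$ on $z+\mathbb B$.

The scaling in **B2** and **B3** loses no generality. Take a compact convex set of diameter $D$ and subgradients bounded by $M_G$. In the affine hull, John's theorem gives an ellipsoid $\mathcal E$ with $x_0+\mathcal E\subset X\subset x_0+n\mathcal E$. Move the origin to $x_0$ and use the squared norm $\|\cdot\|^2/(2D^2)+\|\cdot\|_{\mathcal E}^2/(2n^2)$. Then subtract $F(x_0,w)$ from the cost and divide by $\sqrt2DM_G$. This yields **B2** and **B3** with $r=1/(2n)$, the value used from Section 4 on.

Assumptions **B4** and **B5** are also needed only from Section 4 on. For $p\le1$, **B5** is the Hölder condition of [6], imposed at $z$. No smoothness is assumed for subgradients.

Constants $c,C$ may depend on $p,d,L,c_Z$, and a tilde hides powers of $\log(n/(\epsilon r))$. An *oracle call* returns $F(x,W_i)$ and $G(x,W_i)$ for a chosen $x\in X$ and an observed $W_i$. Running times count oracle calls, separation calls and standard matrix operations in real arithmetic.

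**Definition 1.** *Let $\phi$ be convex and $V$-Lipschitz on $X$. A $(V,\delta)$-field for $\phi$ is a jointly measurable random map $\hat G:X\to V\mathbb B$ such that $\mathbb E\hat G(x)=\nabla\psi(x)$ for almost every $x$, where $\psi$ is Lipschitz and $\sup_X|\psi-\phi|\le\delta$.*

This resembles the type-II oracle of [11]. Note that $\psi$ need not be convex.

Suppose that the weights in (2) satisfy $\sum_i|v_i|\le V$, where $V\ge1$, and have bias at most $\delta$. Each realization of $\hat f_N$ is $V$-Lipschitz and has gradient $\hat G_N$ almost everywhere. By Fubini's theorem and dominated convergence, $\hat G_N$ is then a $(V,\delta)$-field for $f(\cdot,z)$.

The first lemma controls a uniformly small error after Gaussian averaging, even if its gradient is large.

**Lemma 1.** *Let $g\sim N(0,I)$ and $y=\mu+Sg$, with $S$ invertible. Let $u\in X$, let $e$ be Lipschitz with $|e|\le\delta$ on $X$, and let $\omega:\mathbb R^n\to[\frac12,\frac32]$ be $\frac12$-Lipschitz. Then*
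$$\mathbb E\big[\mathbb I(y\in X)\,\omega(g)\langle\nabla e(y),y-u\rangle\big]\ge-4\delta\big(n+\|S^{-1}(u-\mu)\|\big).$$

*Proof.* See the Appendix. ■

The state of our method is an invertible matrix $R$ and a vector $b$. Let $R^\sharp$ be obtained from a singular value decomposition of $R$ by replacing each singular value $\sigma_i$ with $\max\{\sigma_i,1\}$. We write $\operatorname{avg}$ for the average over $j=1,\dots,m$.

**Signed Update Rule**

Inputs: the state $(R,b)$ and parameters $m,\gamma,\eta,\eta'$.

1. (Query points) Set $\mu=R^{-1}b$ and $S=\gamma\big(R^{-1}/m+32(R^\sharp-R)^\top\big)$. Draw independent $g_1,\dots,g_m\sim N(0,I)$ and set $y_j=\mu+Sg_j$.
2. (Directions) If every $y_j$ is in $X$, take an *optimality step*: draw one fresh copy of $\hat G$, and set $G_j=\hat G(y_j)/V$ and $s=\eta$. Otherwise take a *feasibility step* with $s=\eta'$. In that case $G_j=0$ for $y_j\in X$, and for $y_j\notin X$ it is a unit vector with $\langle G_j,y_j-x\rangle\ge0$ for all $x\in X$.
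3. (State update) Set
$$R^+=R+s\gamma\operatorname{avg}(g_jG_j^\top),\qquad b^+=b+s\operatorname{avg}\big(\gamma\langle G_j,y_j\rangle g_j-R^{-\top}G_j\big).$$

Costs are evaluated only at feasible points, and feasibility steps use no data.

## 3 Algorithmic Setting for Signed LEON

The update rule moves the center $\mu$ and adapts the width of the sampling distribution. The parameters below keep that distribution wide enough for Lemma 1 to control the bias.

**Signed LEON**

1. (Parameters) Given $\epsilon\in(0,\frac12]$, set
$$m=n\lambda,\quad \gamma=\frac1{6\sqrt\lambda},\quad T=\Big\lceil\frac{9\lambda}{\epsilon^2}\Big\rceil,\quad \eta=\frac1{2\epsilon T},\quad \eta'=\frac{\epsilon r}{16m},\quad l_{\max}=T+\Big\lceil\frac4{\eta'^2}\Big\rceil.$$
Here $\lambda$ is the least integer $\lambda\ge9$ with $(2m+3)l_{\max}e^{-\lambda/2}\le\epsilon$. Thus $\lambda=O(\log(n/(\epsilon r)))$.
2. (Updates) Start from $(R,b)=(I,0)$ and apply the Signed Update Rule until $T$ optimality steps have occurred. Return $0$ if $R$ becomes singular or if $l_{\max}$ iterations do not suffice.
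3. (Averaging) Return the average $\tilde x$ of the query points of all optimality steps.

For the analysis, fix $u\in X$ and define
$$\rho=Ru-b=R(u-\mu),\qquad \Phi=\tfrac12\|\rho\|^2+16\|R^\sharp-R\|_F^2-\tfrac1m\log|\det R|.$$
Call a state *regular* if $\|\rho\|\le3$ and $\|R^\sharp-R\|_F\le\frac12$. Since $\gamma\le1/18$, a regular state satisfies

$$\|R^{-1}\|\le2,\qquad\|u-\mu\|\le6,\qquad\|S\|_F\le1,\qquad\|S^{-1}(u-\mu)\|\le18n\lambda^{3/2}. \tag{3}$$

For the last bound, note that the singular values of $RS$ are $\gamma(1/m+32\sigma_i(1-\sigma_i)_+)\ge\gamma/m$.

**Lemma 2 (Sufficient reduction in the Signed Update Rule).** *Suppose that the state is regular and $\|\operatorname{avg}(g_jg_j^\top)\|\le9$. Put $\ell_j=\langle G_j,y_j-u\rangle$ and $\omega_j=1+\gamma\langle g_j,\rho\rangle$. Then $\|R^+-R\|_F\le s/6$, the matrix $R^+$ is invertible, and*
$$\Phi^+\le\Phi-s\operatorname{avg}(\omega_j\ell_j)+7s^2.$$

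*Proof.* The update gives
$$\rho^+-\rho=s\operatorname{avg}(R^{-\top}G_j-\gamma\ell_jg_j).$$
By (3), $(\operatorname{avg}\ell_j^2)^{1/2}\le6+3\|S\|_F\le9$. The matrix with columns $g_j/\sqrt m$ has norm at most $3$. Hence $\|\rho^+-\rho\|\le s(2+27\gamma)\le3.5s$. For the same reason, $E=R^+-R$ satisfies $\|E\|_F\le3\gamma s\le s/6$. As $s\le1$, the matrix $R^+$ is invertible.

We have $\langle\rho,R^{-\top}G_j\rangle=\langle u-\mu,G_j\rangle=-\ell_j+\langle G_j,Sg_j\rangle$. Therefore

$$\tfrac12\|\rho^+\|^2\le\tfrac12\|\rho\|^2-s\operatorname{avg}(\omega_j\ell_j)+s\operatorname{avg}\langle G_j,Sg_j\rangle+\tfrac{49}8s^2. \tag{4}$$

Mirsky's inequality, $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$, shows that $A^\sharp$ is closest to $A$ among matrices whose singular values are at least one. Thus

$$\|(R^+)^\sharp-R^+\|_F^2\le\|R^\sharp-R\|_F^2-2\operatorname{tr}\big((R^\sharp-R)^\top E\big)+\|E\|_F^2. \tag{5}$$

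If $\|A\|\le\frac12$, then $\log|\det(I+A)|\ge\operatorname{tr}A-\|A\|_F^2$. To see this, apply $|\log(1+t)-t|\le|t|^2$ to the eigenvalues of $A$, whose squared moduli sum to at most $\|A\|_F^2$. With $A=R^{-1}E$ we get

$$-\log|\det R^+|\le-\log|\det R|-\operatorname{tr}(R^{-1}E)+4\|E\|_F^2. \tag{6}$$

Add (4), $16$ times (5), and $1/m$ times (6). The terms linear in $E$ sum to
$$-\operatorname{tr}(SE)/\gamma=-s\operatorname{avg}\langle G_j,Sg_j\rangle,$$
which cancels the corresponding term in (4). The quadratic terms total at most $(\frac{49}8+\frac{20}{36})s^2\le7s^2$. ■

The constant $7$ does not depend on $n$. This is why the number of batches depends on $n$ only through $\lambda$.

**Theorem 1 (Convergence under signed weights).** *Assume **B2**, and let $\hat G$ be a $(V,\delta)$-field for $\phi$ with*
$$\delta\le\frac{V\epsilon}{152\,n\lambda^{3/2}}.$$
*Signed LEON uses at most $\lceil9\lambda/\epsilon^2\rceil$ independent copies of $\hat G$, runs in time polynomial in $n$, $1/\epsilon$ and $1/r$, and satisfies*
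$$\mathbb E\big[\phi(\tilde x)-\min_X\phi\big]\le18V\epsilon.$$
*In particular, under **B1**–**B3**, take any weights with $\sum_i|v_i|\le V$, $V\ge1$, and bias at most $\delta$. With a budget of $T$ batches and a suitable $\epsilon$,*
$$\mathbb E[f(\tilde x,z)-c^*(z)]=\tilde O\big(V/\sqrt T+n\delta\big).$$

*Proof.* By scaling, let $V=1$. Let $x^*$ minimize $\phi$, and take $u=(1-\epsilon)x^*$. Then $\phi(u)\le\phi(x^*)+\epsilon$ and $u+\epsilon r\mathbb B\subset X$. Let $\pi$ be the probability, given the current state, that $\mu+Sg\in X$.

In each iteration we exclude three events.

- The event $\|\operatorname{avg}(g_jg_j^\top)\|>9$ has probability at most $e^{-m/2}$. Indeed, the norm of an $n\times m$ standard Gaussian matrix exceeds $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$ [5].
- The event that $|\langle g_j,\rho\rangle|>\sqrt\lambda\|\rho\|$ for some $j$ has probability at most $2me^{-\lambda/2}$.
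- An optimality step with $\pi<\frac12$ has probability at most $2^{-m}$.

Outside these events, a regular state has $\omega_j\in[\frac12,\frac32]$ for all $j$.

Let $\bar\omega_j$ be $\omega_j$ clipped to $[\frac12,\frac32]$. If iteration $l$ is an optimality step from a regular state with $\pi\ge\frac12$, put
$$\xi_l=\operatorname{avg}\big(\bar\omega_j\langle\hat G(y_j)-\nabla\phi(y_j),y_j-u\rangle\big).$$
Otherwise put $\xi_l=0$. Then $|\xi_l|\le6$.

Condition on the past and on the type of the step. This determines which of the two definitions applies. In the first case, the $y_j$ have the Gaussian law conditioned on $X$ and are independent of $\hat G$. Lemma 1 with $e=\psi-\phi$, together with (3), bounds the conditional mean of $\xi_l$ from below by
$$-\frac{4\delta}{\pi}\big(n+18n\lambda^{3/2}\big)\ge-152\,\delta n\lambda^{3/2}\ge-\epsilon.$$
The first case occurs at most $T$ times. By the maximal Azuma–Hoeffding inequality,

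$$-\eta\sum_{i\le l}\xi_i\le\eta T\epsilon+1=\tfrac32\quad\text{for all }l, \tag{7}$$

except with probability $\exp(-2/(144\eta^2T))\le e^{-\lambda/2}$. By the choice of $\lambda$, all excluded events together have probability at most $\epsilon$. We work outside them.

Consider a step from a regular state. In a feasibility step, every infeasible $y_j$ has $\ell_j\ge\epsilon r$, and the other $\ell_j$ vanish. Lemma 2 gives
$$\Phi^+\le\Phi-\frac{\eta'\epsilon r}{2m}+7\eta'^2=\Phi-\eta'^2.$$
In an optimality step, put $\Delta_l=\operatorname{avg}\phi(y_j)-\phi(x^*)$. Convexity of $\phi$ and Lemma 2 give
$$\Phi^+\le\Phi-\tfrac\eta2\Delta_l+\tfrac32\eta\epsilon-\eta\xi_l+7\eta^2.$$

Set $\Delta_l=0$ in feasibility steps, and let $J_l$ count those steps up to iteration $l$. The initial state is regular and has $\Phi_0\le\frac12$. If the first $l$ iterations start from regular states, summation and (7) yield

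$$\Phi_l+\eta'^2J_l+\frac\eta2\sum_{i\le l}\Delta_i\le\frac12+\frac34+\frac32+7\eta^2T\le3. \tag{8}$$

Moreover $\|R_l\|\le1+l/6\le l_{\max}\le e^\lambda$, so $\frac1m\log|\det R_l|\le1$. Hence (8) implies
$$\tfrac12\|\rho_l\|^2+16\|R_l^\sharp-R_l\|_F^2+\eta'^2J_l+\frac\eta2\sum_{i\le l}\Delta_i\le4.$$
The new state is therefore regular, and by induction this inequality holds throughout the run.

It follows that $J_l\le4/\eta'^2$, so $T$ optimality steps occur within $l_{\max}$ iterations. By convexity, $\phi(\tilde x)-\phi(x^*)\le8/(\eta T)=16\epsilon$. On the excluded events the gap is at most $2$, which gives the bound $18\epsilon$.

For the last statement, take $\epsilon$ equal to $T^{-1/2}+n\delta/V$ times a sufficiently large polylogarithmic factor. If this exceeds $\frac12$, any feasible point satisfies the claim. ■

The bias need not be known. Run the method with $\epsilon=2^{-1},\dots,2^{-q}$, and let $\tilde x_q$ be the output with the least average of $\hat f_N$ over $4^q$ fresh batches. This selection adds at most $2\delta+2V\sqrt q\,2^{-q}$ to the expected gap. If the batch size grows with $q$ and the bias vanishes uniformly, then $\mathbb E[f(\tilde x_q,z)-c^*(z)]\to0$. This is the conclusion of [6, Theorem 1], now for weights of either sign with bounded absolute sum.

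## 4 Signed LEON with Local Polynomial Estimation

Weights that reproduce polynomials are the classical way to exploit **B5** [16]. The following version has bounded absolute sum and does not require knowledge of the density of $Z$.

**Lemma 3.** *Assume **B1**–**B5**. There is $V=V(p,d)\ge1$ such that, for each $h\in(0,1]$, the data stream can be divided into i.i.d. weighted batches with the following properties.*

*(1) $\sum_i|v_i|\le V$, and $v_i=0$ unless $\|Z_i-z\|\le h$.*

*(2) The bias is at most $VLh^p$.*

*(3) With probability at least $1-e^{-T}$, the first $T$ batches use at most $CTh^{-d}$ observations.*

*Proof.* See the Appendix. ■

We enforce a deterministic sample size by returning $0$ whenever the bound in part (3) is exceeded. This adds at most $2e^{-T}$ to the expected gap, which is negligible in every use below.

**Corollary 1.** *Assume **B1**–**B5**. For every $n$ and every $p>0$, Signed LEON attains expected gap at most $\epsilon$ in polynomial time from $\tilde O(n^{d/p}\epsilon^{-2-d/p})$ observations.*

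*Proof.* Apply Theorem 1 with accuracy $c\epsilon$, and Lemma 3 with $h^p=c'\epsilon/(n\lambda^{3/2})$, for small constants $c$ and $c'$. ■

## 5 Signed LEON with Multilevel Estimation

Corollary 1 collects every batch at the finest bandwidth. In this section we show that most batches can be collected at coarser ones. Throughout, **B1**–**B5** hold, $p>2$, $n\le\epsilon^{-1/(6p)}$, and $\epsilon$ is below a constant depending on $p,d,L,c_Z$. We write $\phi=f(\cdot,z)$.

The first step finds a region on which the sampling error is almost linear. For a reference point $y$, define the remainder
$$D(x,w)=F(x,w)-F(y,w)-\langle G(y,w),x-y\rangle\in[0,4].$$

**Lemma 4 (Localization).** *From $O(\epsilon^{-2-d/p})$ observations one can construct, in polynomial time, a convex body $K\subset X$ and a point $y\in K$. The body has a separation oracle and a known inscribed ball of radius $\epsilon r$. With probability at least $1-\epsilon$, it contains a minimizer of $\phi$ and has the following property.*

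*Fix $h\le\epsilon^{1/p}$ and $T\ge1/(n\epsilon^2)$. Let $\hat D(x)$ be the average of $\sum_iv_iD(x,W_i)$ over $T$ fresh batches of bandwidth $h$, and let $\bar G=\mathbb E\sum_iv_iG(y,W_i)$, with $y$ held fixed. Then, with conditional probability at least $1-\epsilon^2$,*

$$\sup_{x\in K}\big|\langle\bar G,x-y\rangle+\hat D(x)-\phi(x)+\phi(y)\big|\le2VLh^p+\epsilon/n. \tag{9}$$

*Proof.* See the Appendix. ■

It remains to estimate one vector $\bar G$ in the norm $\|a\|_K=\max_{x\in K}|\langle a,x-y\rangle|$. We use the levels $k=k_0,2k_0,4k_0,\dots,k_*$, where $k_0=\sqrt n$ and $n\le k_*<2n$. At level $k$ we collect $T_k$ batches of bandwidth $h_k$, where

$$h_k=(\epsilon/k)^{1/p},\qquad T_k=\lceil4n/(k\epsilon)^2\rceil\ge1/(n\epsilon^2). \tag{10}$$

Let $\hat D_k$ and $\bar G_k$ be as in Lemma 4. Let $\hat G_k$ and $A_k$ be the empirical mean and second-moment matrix of the $T_k$ vectors $\sum_iv_iG(y,W_i)$. Let $A_k'$ be an independent copy of $A_k$, computed from another $T_k$ batches.

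The next rule decides which level is used in which direction. For a list $a_1,\dots,a_J\in K-y$, put
$$\Sigma=\frac1n\sum_{i=1}^Ja_ia_i^\top,\qquad M=\Sigma+n^{-2}I.$$
Assign each eigenspace of $\Sigma$ to the smallest level $k<k_*$ for which its eigenvalue is at least $k^{-2}$. If there is no such level, assign it to $k_*$. Let $\Pi_k$ be the resulting orthogonal projections, so that $\sum_k\Pi_k=I$.

**Design Rule**

1. (Initialization) Start with the empty list.
2. (Simulation) Draw $\zeta\sim N(0,\Gamma)$, where $\Gamma=\sum_{k>k_0}\Pi_k(A_k'+I/n)\Pi_k/T_k$. By linear optimization over $K$, find $a\in K-y$ with $|\langle\zeta,a\rangle|\ge\frac12\|\zeta\|_K$.
3. (Update) If $a^\top M^{-1}a>n$, append $a$ to the list and recompute $\Sigma$, $M$ and the $\Pi_k$.
4. (Stopping rule) Stop after $\lceil\epsilon^{-2}\rceil$ consecutive draws without an update. Otherwise return to Step 2.

**Lemma 5.** *The Design Rule stops with $J=O(n\log(2n))$, and its projections satisfy*
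$$\mathbb E\Big\|\sum_k\Pi_k(\hat G_k-\bar G_k)\Big\|_K=\tilde O(\epsilon).$$

*Proof.* See the Appendix. ■

**Theorem 2 (Sample size under multilevel estimation).** *Under the assumptions of this section, an expected gap of at most $\epsilon$ is attained*

*(1) in polynomial time, from $\tilde O\big(\max\{n^{d/(2p)},n^{d/p-1}\}\,\epsilon^{-2-d/p}\big)$ observations;*

*(2) with unlimited oracle calls, from $O(\epsilon^{-2-d/p})$ observations.*

*Proof.* Proof of (1). We work on the event that Lemma 4 succeeds at every level. Its complement has probability $O(\epsilon)$. Subtracting (9) at level $k_*$ from (9) at level $k$ gives
$$(\hat D_k-\hat D_{k_*})(y+a_i)=\langle\bar G_{k_*}-\bar G_k,a_i\rangle+e_{k,i},\qquad|e_{k,i}|\le C\epsilon/k.$$
With $\Sigma^\dagger$ the pseudoinverse, define
$$c_k=\Pi_k\Sigma^\dagger\,\frac1n\sum_{i=1}^Ja_i\,(\hat D_k-\hat D_{k_*})(y+a_i),\qquad\tilde G=\sum_k(\Pi_k\hat G_k+c_k).$$

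Note that $c_{k_*}=0$. The matrix $B=n^{-1/2}[a_1,\dots,a_J]$ satisfies $BB^\top=\Sigma$, so $\|\Pi_k\Sigma^\dagger B\|\le k$ for $k<k_*$. Therefore
$$\|c_k-\Pi_k(\bar G_{k_*}-\bar G_k)\|\le C\epsilon\sqrt{J/n}=\tilde O(\epsilon).$$
Thus $\tilde G-\bar G_{k_*}$ differs from $\sum_k\Pi_k(\hat G_k-\bar G_k)$ by a vector of norm $\tilde O(\epsilon)$. By Lemma 5, $\|\tilde G-\bar G_{k_*}\|_K$ has expectation $\tilde O(\epsilon)$ on our event. Also, (10) and Chebyshev's inequality give $\|\tilde G-\bar G_{k_*}\|\le1$, except with probability $\tilde O(n\epsilon^2)\le\epsilon$.

Now consider
$$\psi(x)=\langle\tilde G,x-y\rangle+\hat D_{k_*}(x),\qquad\tilde\phi(x)=\phi(x)-\phi(y)+\langle\tilde G-\bar G_{k_*},x-y\rangle.$$
The function $\tilde\phi$ is convex, and (9) gives $|\psi-\tilde\phi|\le C\epsilon/n$ on $K$. Hence $\nabla\psi$, computed almost everywhere from the stored batches, is a deterministic $(4V,C\epsilon/n)$-field for $\tilde\phi$.

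Condition on the data and the design, and apply Theorem 1 to $K$, translated and scaled by $\frac12$. No new observations are needed. The output has expected $\tilde\phi$-gap $\tilde O(\epsilon)$. Since $K$ contains a minimizer of $\phi$, its $\phi$-gap is larger by at most $2\|\tilde G-\bar G_{k_*}\|_K$. The expected $\phi$-gap is therefore $\tilde O(\epsilon)$.

The number of observations is at most
$$C\epsilon^{-2-d/p}+C\sum_kT_kh_k^{-d}\le C'\epsilon^{-2-d/p}\sum_kn\,k^{d/p-2}.$$
The sum has $O(\log(2n))$ terms, and the largest occurs at $k_0$ or $k_*$. Dividing $\epsilon$ by a polylogarithmic factor proves part (1).

Proof of (2). Use Lemma 4 with $h=\epsilon^{1/p}$ and $T=\lceil\epsilon^{-2}\rceil$. The empirical mean $\hat G$ satisfies $\mathbb E\|\hat G-\bar G\|\le V\epsilon$. Minimize $\langle\hat G,x-y\rangle+\hat D(x)$ over an $\epsilon$-net of $K$. By (9), the expected gap is $O(\epsilon)$, and it remains to rescale $\epsilon$ by a constant. ■

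## 6 Lower Bounds

In this section $X=\mathbb B$ and $z=0$. A *$Q$-call method* is any randomized procedure that sees $\mathcal N\le Q$ pairs $(Z_i,W_i)$ and learns about the cost function through at most $Q$ oracle calls. The calls may be adaptive and may reuse observations. Put
$$\Lambda=32+4\log Q,\qquad\tau=\sqrt{\Lambda/n}.$$

**Lemma 6 (A family of hard instances).** *Let $0<\alpha\le\tau\le\frac12$. Let $Z$ have any law on the unit ball, and let $\chi$ be a measurable function with values in $[0,1]$ that equals $1$ when $\|z'\|^2<\alpha$. There is a family of instances satisfying **B1**–**B3** for which*

$$f(x,z')=\chi(z')f_1(x)+(1-\chi(z'))f_0(x)+\|z'\|^2f_2(x),\qquad|f_1-f_0|\le3\alpha\tau^2. \tag{11}$$

*If $\mathcal N\,\mathbb E\chi(Z)\le\Lambda/(64n\alpha^2)$, then every $Q$-call method has expected gap at least $\alpha/16$ on some member of the family.*

*Proof.* See the Appendix. ■

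**Theorem 3 (Lower bounds).**

*(1) Let $n\ge4\Lambda$ and $0<\delta\le n^{-3/2}$. There are weights with $\sum_i|v_i|\le5$, and a family of instances satisfying **B1**–**B3** on which their bias is at most $\delta$, such that every $Q$-call method has worst-case expected gap at least $n\delta/(48\Lambda)$.*

*(2) Let $p>2$, let $\epsilon$ be sufficiently small, and let $4\Lambda\le n\le\epsilon^{-\kappa}$. A $Q$-call method with expected gap at most $\epsilon$ on all instances satisfying **B1**–**B5** needs*
$$\mathcal N\ge c\,(n/\Lambda)^{d/p-1}\epsilon^{-2-d/p}.$$

*(3) For every $n$ and sufficiently small $\epsilon$, any method with this guarantee needs $\mathcal N\ge c\,\epsilon^{-2-d/p}$, whatever its number of calls.*

*Proof.* Proof of (1). Take $\alpha=\delta/(3\tau^2)\le n^{-1/2}\le\tau$. Let $Z$ equal $0$, $1/\sqrt2$ and $1$ with probabilities $1-2q$, $q$ and $q$, and let $\chi(z')=\mathbb I(|z'|^2<\frac12)$. Choose $q\in[\frac25,\frac12)$ so close to $\frac12$ that the condition of Lemma 6 holds with $\mathcal N=Q$.

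Use batches of one observation, with weights $0$, $2/q$ and $-1/q$ at the three predictor values. By (11), $\mathbb E\hat f_1=f_0$, so the bias is at most $\delta$. Lemma 6 gives the claim.

Proof of (2). Let $Z$ be uniform on the unit ball, and set $\alpha=17\epsilon$ and $h^p=3\alpha\tau^2/L$. For small $\epsilon$, the bound on $n$ ensures that $\alpha\le\tau$ and $\alpha\le h^2$. Let $\chi(z')=\chi_0(z'/h)$, where $\chi_0$ is a smooth cutoff that equals $1$ on $\mathbb B$ and vanishes outside $2\mathbb B$.

By (11), **B5** holds with $P_x(z')=f_1(x)+\|z'\|^2f_2(x)$. Since $\alpha/16>\epsilon$, Lemma 6 forces $\mathcal N(2h)^d>\Lambda/(64n\alpha^2)$. Substituting $h$ gives the claim.

Proof of (3). This is the classical two-point argument; compare [16]. Let $Z$ be uniform on the unit ball and $F(x,w)=wx_1$, with $W\in\{-1,1\}$. Take $\mathbb E[W\mid Z]=\pm4\epsilon\chi_0(Z/h)$, where $Lh^p=4\epsilon$. The two laws of the data have Kullback–Leibler divergence $O(\mathcal Nh^d\epsilon^2)$. If this is a small constant, their total variation distance is at most $\frac12$. The two gaps are $4\epsilon(1\pm x_1)$, so their expectations then average at least $2\epsilon$. ■

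Part (1) shows that the term $n\delta$ in Theorem 1 is necessary, up to logarithms. The argument for part (3), with $Z\equiv z$, shows the same for $T^{-1/2}$.

**Corollary 2 (The price of tractability).** *Let $p>2$, $d\ge2p$, $X=\mathbb B$ and $n\le\epsilon^{-\kappa}$, with $\epsilon$ sufficiently small. Under **B1**–**B5**, the least sample size that guarantees expected gap at most $\epsilon$ is*
$$\tilde\Theta\big(n^{d/p-1}\epsilon^{-2-d/p}\big)\quad\text{with at most }\epsilon^{-A}\text{ oracle calls},$$
*for every sufficiently large constant $A$. With unlimited calls it is $\Theta(\epsilon^{-2-d/p})$.*

*Proof.* Combine Theorems 2 and 3, noting that $d/p-1\ge d/(2p)$. If $n<4\Lambda$, then $n$ is logarithmic in $1/\epsilon$, and Theorem 3(3) supplies the lower bound. ■

## 7 Conclusions

Diao and Sen [6] showed that a uniformly vanishing bias suffices for convergence when the weights are non-negative. Theorem 1 extends that conclusion to signed weights. The sampling term keeps its order up to logarithms, while the bias is multiplied by $n$, and Theorem 3 shows that this factor cannot be avoided with polynomially many calls. When the weights are non-negative, Robust LEON has no such factor and remains preferable. Corollary 2 determines how much additional data a polynomial oracle budget requires. It holds for black-box costs and relies on no complexity conjecture.

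Two questions remain open. For $d<2p$, we only place the exponent of $n$ between $(d/p-1)_+$ and $d/(2p)$. For $n>\epsilon^{-\kappa}$, Theorem 1 and Corollary 1 still apply, but we do not know the optimal sample size.

## Appendix

### Proof of Lemma 1

*Proof.* Let $Y=S^{-1}(X-\mu)$ and $a=S^{-1}(u-\mu)\in Y$. Put $\tilde e(g)=e(\mu+Sg)+\delta\in[0,2\delta]$, and let $\varphi$ be the standard Gaussian density. Since $Y$ is convex and contains $a$, the Lipschitz vector field $\tilde e\,\omega\,\varphi\cdot(g-a)$ has non-negative outward flux through $\partial Y$. Also, $\langle\nabla\tilde e(g),g-a\rangle=\langle\nabla e(y),y-u\rangle$.

By the divergence theorem, the expectation in the lemma is at least
$$-\mathbb E\Big[\mathbb I(g\in Y)\,\tilde e(g)\big\{\omega(g)(n-\langle g,g-a\rangle)+\langle\nabla\omega(g),g-a\rangle\big\}\Big].$$
The expression in braces is at most $\frac32(n+|\langle g,a\rangle|)+\frac12(\|g\|+\|a\|)$. This bound is non-negative and has mean at most $2(n+\|a\|)$. ■

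### Proof of Lemma 3

*Proof.* Choose points in the open unit ball at which interpolation by polynomials of degree less than $p$ is uniquely solvable. By continuity, there are small balls $B_1,\dots,B_s\subset\mathbb B$ around them and a constant $V$ with the following property. For any $b_i\in B_i$ there are unique weights with $\sum_iv_iP(b_i)=P(0)$ for all such polynomials $P$, and these satisfy $\sum_i|v_i|\le V$.

To form a batch, read the stream until a predictor falls in $z+hB_1$, continue until one falls in $z+hB_2$, and so on. Give these $s$ observations the weights for $b_i=(Z_i-z)/h$, and give the others weight zero. Batches end at stopping times, so they are i.i.d.

The weights depend only on the predictors and reproduce $P_x(z)=f(x,z)$. Thus **B5** gives $|\sum_iv_if(x,Z_i)-f(x,z)|\le VLh^p$, which proves part (2). Each observation hits the current target ball with conditional probability at least $ch^d$, so part (3) follows from Chernoff's bound. ■

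### Proof of Lemma 4

*Proof.* Since $|f|\le1$, the polynomials $P_x$ are bounded by $1+L$ on $z+\mathbb B$. Their Taylor coefficients at $z$ are therefore uniformly bounded, and

$$|f(x,z')-\phi(x)|\le C\|z'-z\|\quad\text{on }z+\mathbb B. \tag{12}$$

Let $\hat\phi$ be the average of $F(\cdot,W_i)$ over the first $\lceil\epsilon^{-2}\rceil$ observations with $\|Z_i-z\|\le\epsilon^{1/p}$. As in Lemma 3, this takes $O(\epsilon^{-2-d/p})$ observations. The function $\hat\phi$ is convex and $1$-Lipschitz. Hoeffding's inequality on an $\epsilon$-net bounds its uniform deviation from its mean by $\tilde O(\sqrt n\,\epsilon)$, with probability at least $1-\epsilon^2$. On that event, (12) gives $\sup_X|\hat\phi-\phi|\le\epsilon_1$, where $\epsilon_1=C_1\epsilon^{1/p}\in[\epsilon,1]$.

Compute a point $x_1$ that minimizes $\hat\phi$ within $\epsilon_1$, and set
$$K=\{x\in X:\hat\phi(x)\le\hat\phi(x_1)+2\epsilon_1\}.$$
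This set always contains $(1-\epsilon_1)x_1+\epsilon_1X$, and hence the required ball. On the above event, it contains every minimizer of $\phi$, and $\phi\le c^*(z)+5\epsilon_1$ on $K$.

For a convex body with a separation oracle and known inner and outer radii, one can compute in polynomial time a point $y$ and a centered ellipsoid $\mathcal E$ with $y+\mathcal E/\beta\subset K\subset y+\mathcal E$, where $\beta=(n+1)\sqrt n$ [9, Theorem 4.6.1]. Thus $x'=y-(x-y)/\beta\in K$ whenever $x\in K$. The subgradient inequality gives
$$D(x,w)\le F(x,w)-F(y,w)+\beta\big(F(x',w)-F(y,w)\big).$$
With (12), we obtain $\mathbb E[D(x,W)\mid Z=z']\le Cn^{3/2}\epsilon^{1/p}$ for $x\in K$ and $\|z'-z\|\le\epsilon^{1/p}$.

Because $0\le D\le4$, the batch value $\sum_iv_iD(x,W_i)$ is bounded by $4V$ in absolute value and has second moment at most $Cn^{3/2}\epsilon^{1/p}$. It is also $2V$-Lipschitz in $x$. Bernstein's inequality on an $\epsilon^2$-net of $K$ gives, with probability at least $1-\epsilon^2$,
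$$\sup_K|\hat D-\mathbb E\hat D|=\tilde O\Big(\sqrt{n^{5/2}\epsilon^{1/p}/T}+n/T+\epsilon^2\Big)=\tilde O\big(n^{7/4}\epsilon^{1+1/(2p)}+n^2\epsilon^2\big).$$
This is at most $\epsilon/n$, since $n\le\epsilon^{-1/(6p)}$ and $\epsilon$ is small. Finally, by Lemma 3, $\langle\bar G,x-y\rangle+\mathbb E\hat D(x)$ is within $2VLh^p$ of $\phi(x)-\phi(y)$. ■

### Proof of Lemma 5

*Proof.* Hold $K$ and $y$ fixed. Each update at least doubles $\det M$. Since $\|a_i\|\le2$,
$$2^Jn^{-2n}\le\det M\le(\operatorname{tr}M/n)^n\le n^{-2n}(1+4J)^n.$$
Hence $J=O(n\log(2n))$.

A list whose update probability exceeds $\epsilon$ survives $\lceil\epsilon^{-2}\rceil$ draws with probability at most $e^{-1/\epsilon}$. By a union bound, the final list has update probability at most $\epsilon$, except with probability $\epsilon$. Fix such a list and a fresh draw $\zeta$.

For $k>k_0$ we have $\Pi_kM\Pi_k\preceq8k^{-2}I$ and $\operatorname{tr}(A'_k+I/n)\le V^2+1$. By (10),
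$$\mathbb E\,\zeta^\top M\zeta\le\sum_{k>k_0}\frac{8(V^2+1)}{k^2T_k}=\tilde O(\epsilon^2/n),\qquad\mathbb E\|\zeta\|^2=\tilde O(n\epsilon^2).$$
If $\zeta$ causes no update, then $\|\zeta\|_K\le2|\langle\zeta,a\rangle|\le2(n\,\zeta^\top M\zeta)^{1/2}$. In all cases $\|\zeta\|_K\le2\|\zeta\|$. Therefore

$$\mathbb E\|\zeta\|_K\le2(n\,\mathbb E\zeta^\top M\zeta)^{1/2}+2(\epsilon\,\mathbb E\|\zeta\|^2)^{1/2}=\tilde O(\epsilon). \tag{13}$$

The batches that define the $\hat G_k$ are independent of the $A_k'$ and of the list. For independent random vectors $Y_i$, independent standard normal multipliers $t_i$, and any norm, symmetrization gives
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le\sqrt{2\pi}\,\mathbb E\Big\|\sum_it_iY_i\Big\|.$$
The levels $k>k_0$ thus contribute at most $\sqrt{2\pi}\,\mathbb E\|\zeta'\|_K$. Given the data and the list, $\zeta'$ is centered Gaussian with covariance $\Gamma'=\sum_{k>k_0}\Pi_kA_k\Pi_k/T_k$.

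Since $\mathbb E\|A_k-A'_k\|_F^2\le2V^4/T_k$, we have $A_k\preceq A'_k+I/n$ for all $k$, except with probability $\tilde O(n^3\epsilon^2)\le\epsilon$. In that case $\Gamma'\preceq\Gamma$, and Jensen's inequality bounds the conditional mean of $\|\zeta'\|_K$ by (13). On the two exceptional events, this conditional mean is $\tilde O(\sqrt n\,\epsilon)\le1$. Finally, level $k_0$ contributes at most $2V/\sqrt{T_{k_0}}\le V\epsilon$. ■

### Proof of Lemma 6

*Proof.* *Construction.* For a unit vector $\theta$, define
$$\mathcal C=\{v\in\mathbb B:|\langle v,\theta\rangle|\le\tau\},\qquad H(x)=\max_{v\in\mathcal C}\langle v,x\rangle.$$
Write $t=\langle\theta,x\rangle$ and $\sigma(t)=\operatorname{sign}(t)(|t|-12\tau^2)_+$. For $\zeta\in\mathcal C$, put
$$\begin{aligned}
U_1(x)&=\max\{\langle\zeta,x\rangle-\alpha t,\ 3H(x)-5\tau\},\\
U_0(x)&=\max\{\langle\zeta,x\rangle-\alpha\sigma(t),\ 3H(x)-5\tau\},\\
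U_2(x)&=\max\{|\sigma(t)|,\ H(x)-6\tau\}.
\end{aligned}$$
All three functions vanish at $0$. Their Lipschitz constants are at most $3$, $3$ and $1$, and $|U_1-U_0|\le12\alpha\tau^2$. The functions $U_1$ and $U_2$ are convex.

We claim that $U_0+\beta U_2$ is convex for every $\beta\ge\alpha$. We have $|\langle\zeta,x\rangle|\le H(x)$ and $\alpha|t|\le\tau|t|\le H(x)$. On the open set $\{H>5\tau\}$, the function therefore equals the convex function $3H-5\tau+\beta U_2$. On the open set $\{H<6\tau\}$, it equals
$$\max\{\langle\zeta,x\rangle+\beta|\sigma(t)|-\alpha\sigma(t),\ 3H(x)-5\tau+\beta|\sigma(t)|\},$$
which is convex because $\beta\ge\alpha$. The two sets cover $\mathbb R^n$, and a locally convex function on $\mathbb R^n$ is convex. This proves the claim.

Given $Z$, draw $\iota\in\{0,1\}$ with mean $\chi(Z)$. Independently draw $\zeta_0\sim N(0,I/(4n))$. The response is $W=(Z,\iota,\xi)$, where $\xi=\zeta_0-\iota\alpha\theta$. Put $\zeta=\zeta_0\mathbb I(\zeta_0\in\mathcal C)$, which is a function of $W$ and $\theta$, and define
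$$F_\theta(x,W)=\tfrac14\big(U_\iota(x)+\|Z\|^2U_2(x)\big).$$
The oracle returns the least-norm subgradient of this function on $\mathbb R^n$. Since $\iota=0$ implies $\|Z\|^2\ge\alpha$, assumption **B3** holds. Equation (11) holds with $f_i=\mathbb EU_i/4$.

By symmetry $\mathbb E\zeta=0$, so $f(x,0)\ge-\alpha t/4$. Equality holds at $x=\theta$, because $H(\theta)=\tau$. Every $x$ with $t\le\frac12$ thus has gap at least $\alpha/8$.

*What the oracle reveals.* On the open set $\{|t|<\tau\|x\|\}$ we have $H(x)=\|x\|$. If also $\|x\|\le12\tau$, then $\sigma(t)=0$. If instead $\|x\|>12\tau$, the second term attains the maximum in each of $U_0$, $U_1$ and $U_2$. So, when $\zeta_0\in\mathcal C$, the cost agrees on this set with
$$F^\circ(x,W)=\tfrac14\big(\max\{\langle\xi,x\rangle,\ 3\|x\|-5\tau\}+\|Z\|^2(\|x\|-6\tau)_+\big).$$
The two costs also agree near $0$, where both equal $\langle\xi,x\rangle/4$. The function $F^\circ$ does not involve $\theta$.

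*What the data reveal.* Let $\theta$ be uniform on the unit sphere, and run the method with $F^\circ$ as its oracle. Let $\mathcal A$ be the event that some query or the output is a point $x\ne0$ with $|\langle\theta,x\rangle|\ge\tau\|x\|$.

Let $\mathbb P$ be the joint law of $\theta$, the data and the internal randomness. Let $\mathbb P_0$ be the corresponding law with $\xi=\zeta_0$. Under $\mathbb P_0$ the run is independent of $\theta$, so the spherical cap bound gives
$$\mathbb P_0(\mathcal A)\le2(Q+1)e^{-n\tau^2/2}\le e^{-\Lambda/4}.$$
Moreover $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=2n\alpha^2\mathcal N\,\mathbb E\chi(Z)\le\Lambda/32$. The data-processing inequality yields
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}\le\frac14.$$

Since $n\ge4\Lambda$, the probability that some observation has $\zeta_0\notin\mathcal C$ is at most $Q(e^{-n/2}+2e^{-2\Lambda})\le\frac14$. Outside this event and $\mathcal A$, induction over the calls shows that the runs with $F^\circ$ and $F_\theta$ coincide, and the output has $t\le\tau\le\frac12$. The expected gap, averaged over $\theta$, is therefore at least $\alpha/16$. ■
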